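# The Breakdown Number of the Unrestricted BIC Context Tree Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian information criterion (BIC) is known to recover each finite context of a finite-alphabet stationary ergodic process, even when the depth of the hypothetical trees is not bounded. It is asked how many symbols of a sample of size \(n\) must be changed, in the least favorable way, for this estimator to lose a given context. For any stationary ergodic process, and any finite context after which all symbols have positive probability, this number is shown to lie between constant multiples of \(\log n\) and \(\log^2 n\), eventually almost surely. For quasi-Bernoulli processes, which include all Markov chains with positive transition probabilities and also processes of infinite memory, it is almost surely asymptotic to \(\kappa\log^2 n/\log\log n\). The constant \(\kappa\) is given explicitly by the transition probabilities at the context and the periods of its one-symbol continuations. For the same processes, a depth bound that tends to infinity and is \(o(\log n)\) raises the number to \(n^{1/2+o(1)}\). The depth bound, although unnecessary for consistency, therefore makes the difference between polynomial and polylogarithmic resistance to corruption.

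**Index Terms**—Bayesian information criterion (BIC), breakdown point, context tree, ergodic processes, model selection, periodic strings, robustness.

## I. INTRODUCTION

Consider a stationary ergodic process \(\{X_i\}\) with values in a finite alphabet \(A\), where \(|A|\ge2\). Write \(a_j^k\) for the string \(a_j\ldots a_k\), \(l(u)\) for the length of a string \(u\), \(uv\) for concatenation, and \(w^j\) for \(j\) consecutive copies of \(w\). The process is identified with its distribution \(Q\), with
\[
Q(u)=\operatorname{Prob}\{X_1^{l(u)}=u\},\qquad Q(a|u)=Q(ua)/Q(u)\quad\text{if }Q(u)>0 .
\]
The notation \(u\succeq s\) means that \(s\) is a suffix of \(u\), and \(u\succ s\) that it is a proper suffix.

**Definition 1.1:** A finite, possibly empty string \(s\) is a *context* if \(Q(s)>0\), if \(Q(\cdot|u)=Q(\cdot|s)\) for every \(u\succeq s\) with \(Q(u)>0\), and if no proper suffix of \(s\) has these properties.

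A *context tree* is a set \(T\) of strings, and possibly of left-infinite sequences, that contains exactly one suffix of every left-infinite sequence. Its finite elements are its leaves. The largest length in a set \(S\) of strings is denoted by \(d(S)\). The truncation \(T|_K\) is obtained by replacing each element longer than \(K\) by its suffix of length \(K\). When all strings have positive probability, the context tree \(T_0\) of the process consists of the contexts and of the left-infinite sequences that have no context as a suffix. These models go back to Rissanen [14].

Much of the work on estimating such models by BIC has aimed at removing prior restrictions. Csiszár and Shields [3] proved that the BIC Markov order estimator needs no bound on the order. Csiszár and Talata [4] proved strong consistency of the BIC context tree estimator, up to any fixed level, under a depth bound \(o(\log n)\). Garivier [11] removed the bound for processes of finite memory. Talata and Duncan [15] removed it for all stationary ergodic processes, and also obtained growing recovery levels under further conditions.

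These results leave open whether anything is lost together with the bound. The following form of that question is studied here: *how many symbols of the sample must be changed before the estimator loses a true context?* The changes may depend on the whole sample. The least number of changes will be called the breakdown number, after the finite-sample breakdown point of Donoho and Huber [5]. In these terms, Theorem 2.11 of [15] says that the breakdown number is at least one, eventually almost surely. The last phrase means that, with probability one, the statement fails for only finitely many \(n\).

Earlier work on contaminated samples concerns other kinds of contamination. Collet, Galves, and Leonardi [1] and Garcia and Moreira [10] showed that versions of the algorithm Context recover a truncated tree under sufficiently weak random noise; see also [6]. García, González-López, and Viola [9] defined an asymptotic breakdown point for model selection from several independent samples, some of which come from a wrong source. No earlier result on worst-case changes within one sample appears to be available for BIC context tree estimation.

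**Definition 1.2:** A process \(Q\) is *quasi-Bernoulli* if \(Q(a)>0\) for all \(a\in A\), and there is \(\Psi<\infty\) such that for all strings \(u,v\)
\[
\Psi^{-1}Q(u)Q(v)\le Q(uv)\le\Psi Q(u)Q(v). \tag{1}
\]

Markov chains of any order with positive transition probabilities satisfy (1). So do the non-null chains with summable continuity rate considered in [1], whose context trees may be infinite.

The main result is that, for a quasi-Bernoulli process, the breakdown number of each context is almost surely asymptotic to an explicit constant times \(\log^2n/\log\log n\). A second result gives bounds for arbitrary stationary ergodic processes. Together they determine the order of the breakdown number for every stationary ergodic Markov chain. A third result shows that, for quasi-Bernoulli processes, a sufficiently small logarithmic depth bound makes the breakdown number a power of \(n\), and identifies the exponent.

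The three theorems are stated in Section II and proved in Section III. Some remaining questions are collected in Section IV.

## II. BREAKDOWN RESULTS

Let \(y\in A^n\). A position \(i\), with \(l(u)<i\le n\), is a *visit* to \(u\) in \(y\) if \(y_{i-l(u)}^{i-1}=u\). The *outcome* of the visit is \(y_i\), and its *window* is the interval \([i-l(u),i]\). Let \(N_y(u)\) be the number of visits to \(u\), and \(N_y(u,a)\) the number of those with outcome \(a\). Put
\[
\hat Q_y(a|u)=\frac{N_y(u,a)}{N_y(u)},\qquad \mathrm{ML}_y(u)=\prod_{a\in A}\hat Q_y(a|u)^{N_y(u,a)},
\]
with \(\mathrm{ML}_y(u)=1\) if \(N_y(u)=0\). Logarithms are natural unless a base is shown.

**Definition 2.1:** For a finite context tree \(T\), let
\[
\mathrm{BIC}_y(T)=-\sum_{u\in T}\log \mathrm{ML}_y(u)+\frac{|A|-1}{2}\,|T|\log n .
\]
The unrestricted estimator \(\hat T(y)\) minimizes this over all finite context trees. The restricted estimator \(\hat T^D(y)\) minimizes it over those with \(d(T)\le D(n)\).

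**Remark 2.2:** Ties may be broken by any rule. The estimator \(\hat T\) is that of [15], where the minimum is taken over "reasonable" trees. Indeed, if no child \(bu\) of an internal node \(u\) occurs in \(y\), then pruning at \(u\) keeps the likelihood and lowers the penalty, so every minimizer is reasonable.

**Definition 2.3:** Let \(x=x_1^n\) be a sample from \(Q\), and let \(d_H\) be the Hamming distance. The *breakdown number* of a context \(s\) is
\[
B_n(s)=\min\{d_H(x,y):\ y\in A^n,\ s\notin\hat T(y)\}.
\]
The number \(B_n^D(s)\) is defined in the same way with \(\hat T^D\). The number \(B_{n,K}\) is defined with the condition \(\hat T(y)|_K\ne T_0|_K\) in place of \(s\notin\hat T(y)\).

An integer \(p\ge1\) is a *period* of \(v_1^k\) if \(v_j=v_{j+p}\) for \(1\le j\le k-p\). The least period is denoted by \(\operatorname{per}(v)\). For a context \(s\) with positive transition probabilities, let
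\[
\kappa(s)=\frac{(|A|-1)^2}{2}\ \min_{a\in A}\ \frac{\operatorname{per}(sa)}{\log\bigl(1/Q(a|s)\bigr)} . \tag{2}
\]

**Theorem 2.4:** For any quasi-Bernoulli process and any context \(s\),
\[
\lim_{n\to\infty}\frac{\log\log n}{\log^2n}\,B_n(s)=\kappa(s)\qquad\text{almost surely.}
\]
If \(K\) is fixed and some context is shorter than \(K\), the same holds for \(B_{n,K}\), with the limit equal to the minimum of \(\kappa(s)\) over the contexts shorter than \(K\).

**Proof:** Given in Section III.

**Remark 2.5:** An asymptotically optimal corruption works as follows. Let \(a\) attain the minimum in (2), and continue \(sa\) periodically with period \(p=\operatorname{per}(sa)\). Each further period multiplies the probability of this string by about \(e^{-\rho}\), for some \(\rho>0\). The string becomes rare at depth about \((p/\rho)\log n\), which determines the penalty for reaching it.

The sample contains long stretches that follow this period except at one symbol. Repairing that symbol produces about \((\log\log n)/\rho\) visits with outcome \(a\). The rate \(\rho\) cancels between gain and penalty, so (2) does not involve the process away from \(s\). The fact that one permitted defect lengthens the longest runs by order \(\log\log n\) is due to Erdős and Révész [7] for coin tossing. Most of the proof is needed to show that no other corruption does better.

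**Remark 2.6:** For fair coin tossing, the only context is the empty string and \(\kappa=1/(2\log2)\). For the context \(1\) of a binary first-order chain with positive transitions, the optimal pattern is \(111\ldots\) if \(Q(1|1)<(\sqrt5-1)/2\). It is \(0101\ldots\) if the inequality is reversed.

The next theorem needs no mixing assumption.

**Theorem 2.7:** For any stationary ergodic process and any context \(s\), there are constants \(c,C>0\) such that the following hold eventually almost surely.

a) If \(Q(a|s)=0\) for some \(a\in A\), then \(B_n(s)\le C\).

b) If \(Q(a|s)>0\) for all \(a\in A\), then \(c\log n\le B_n(s)\le C\log^2n\).

c) If in case b) some string has probability zero, then \(B_n(s)\le C\log n\).

**Proof:** Given in Section III.

**Remark 2.8:** A Markov chain under which all strings have positive probability is quasi-Bernoulli. Hence, for a context of a stationary ergodic Markov chain of any order, there are exactly three possibilities: the breakdown number is bounded, of order \(\log n\), or of order \(\log^2n/\log\log n\).

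For a quasi-Bernoulli process, (1) and Fekete's lemma show that the limit
\[
\gamma=\lim_{k\to\infty}\frac1k\max_{u\in A^k}\log\frac1{Q(u)}
\]
exists. This is the constant that governs the shortest branch of a random trie [13].

**Theorem 2.9:** Let \(s\) be a context of a quasi-Bernoulli process. If \(D(n)\to\infty\) and \(D(n)/\log n\to\alpha\), where \(0\le\alpha<1/\gamma\), then
\[
\lim_{n\to\infty}\frac{\log B_n^D(s)}{\log n}=\frac{1-\alpha\gamma}{2}\qquad\text{almost surely.}
\]

**Proof:** Given in Section III.

## III. BREAKDOWN PROOFS

Fix the context \(s\), and write
\[
q=Q(\cdot|s),\quad q_*=\min_a q(a),\quad L_1=\log n,\quad L_2=\log\log n,\quad \lambda=\tfrac12(|A|-1)^2L_1 .
\]
Let \(\mathcal Y_m=\{y\in A^n:d_H(x,y)\le m\}\). The letters \(c,C\) denote positive constants that may change from line to line. They may depend on \(Q\), \(s\), and fixed parameters, but not on \(n\), the sequences, or the trees. The terms \(o(1)\) are uniform in the same sense. Information divergence is denoted by \(D(\cdot\|\cdot)\), and Pinsker's inequality is used in the form \(D(P\|P')\ge2\|P-P'\|_\infty^2\).

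A finite set \(T\) of strings with suffix \(s'\) is a *tree growing from* \(s'\) if it contains exactly one suffix of every left-infinite sequence ending with \(s'\). Its internal nodes are the strings \(v\) with \(u\succ v\succeq s'\) for some \(u\in T\). Their number \(t(T)\) satisfies
\[
|T|=1+(|A|-1)t(T),\qquad d(T)\le l(s')+t(T).
\]
Replacing a leaf \(s'\) by \(T\) changes BIC by \(\lambda t(T)-\Gamma_y(T)\), where
\[
\Gamma_y(T)=\sum_{u\in T}\log\mathrm{ML}_y(u)-\log\mathrm{ML}_y(s').
\]

The visits to different leaves of \(T\) are different visits to \(s'\). Hence
\[
\Gamma_y(T)\ge\sum_{u\in T}N_y(u)\,D\bigl(\hat Q_y(\cdot|u)\,\|\,\hat Q_y(\cdot|s')\bigr).
\]
The smallest tree with a given leaf \(v\succ s'\) has at most \(l(v)\) internal nodes. Therefore \(s'\notin\hat T(y)\) whenever
\[
N_y(v)\,D\bigl(\hat Q_y(\cdot|v)\,\|\,\hat Q_y(\cdot|s')\bigr)>\lambda\, l(v)\quad\text{for some }v\succ s'. \tag{3}
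\]
The same holds for \(\hat T^D\) if \(l(v)\le D(n)\).

Suppose \(m=o(n)\). By the ergodic theorem, \(N_y(u,a)/n\to Q(ua)\) almost surely for each fixed \(u\) and \(a\), uniformly in \(y\in\mathcal Y_m\). If \(Q(s')>0\) and \(s'\) has no context as a suffix, then some \(v\succ s'\) has \(Q(v)>0\) and \(Q(\cdot|v)\ne Q(\cdot|s')\). The left side of (3) then grows linearly. Thus, eventually almost surely, such an \(s'\) is not a leaf of the estimate for any \(y\in\mathcal Y_m\).

This applies to the proper suffixes of \(s\), so \(s\) can be lost only by becoming an internal node. For a quasi-Bernoulli process it also shows that, for \(y\in\mathcal Y_m\), the equality \(\hat T(y)|_K=T_0|_K\) holds exactly when all contexts shorter than \(K\) belong to \(\hat T(y)\). The second claim of Theorem 2.4 thus follows from the first.

When \(q_*>0\), define for a vector of counts \(\nu=(\nu_a)_{a\in A}\) with sum \(|\nu|\)
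\[
G(\nu)=|\nu|\,D\bigl(\nu/|\nu|\,\big\|\,q\bigr)=\max_P\sum_a\nu_a\log\frac{P(a)}{q(a)},
\]
where \(P\) ranges over the distributions on \(A\), and \(G(0)=0\). The second expression shows that \(G\) is subadditive. Put \(G_y(u)=G(N_y(u,\cdot))\). For a set \(S\) of leaves, \(G_y(S)\) and \(N_y(S)\) denote sums over \(S\).

Let \(T\) grow from \(s\). If a visit \(i\) to \(s\) is not a visit to any leaf of \(T\), then \(y_1^{i-1}\) is an internal node, so there are at most \(t(T)\) such visits. Bounding \(\mathrm{ML}_y(s)\) below by the likelihood under \(q\) gives
\[
\Gamma_y(T)\le G_y(T)+t(T)\log(1/q_*).
\]
Consequently, \(s\) is not an internal node of the estimate if
\[
G_y(T)<\bigl(\lambda-\log(1/q_*)\bigr)\,t(T)\quad\text{for all }T\ne\{s\}\text{ growing from }s. \tag{4}
\]

Call a visit, in \(x\) or in \(y\), *affected* if its window contains a position where \(x\) and \(y\) differ. Unaffected visits are common to \(x\) and \(y\), and have the same outcomes. Let \(\Delta_u=\sum_a|N_y(u,a)-N_x(u,a)|\). Counting affected visits gives
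\[
\sum_{u\in T}\Delta_u\le 2m\,(d(T)+1),\qquad y\in\mathcal Y_m. \tag{5}
\]

For a quasi-Bernoulli process, the following consequences of (1) will be used.

**(Q1)** All \(Q(a|u)\) are bounded away from 0 and 1, so \(e^{-Cl(u)}\le Q(u)\le e^{-cl(u)}\). Changing one symbol of a string changes its probability by a factor of at most \(C\).

**(Q2)** For every nonempty \(w\) there is \(\rho(w)\in[c\,l(w),C\,l(w)]\) such that, for all \(j\ge0\),
\[
\Psi^{-1}e^{-j\rho(w)}\le Q(w^j)\le\Psi e^{-j\rho(w)} .
\]
This is Fekete's lemma for the submultiplicative sequence \(\Psi Q(w^j)\) and the supermultiplicative sequence \(Q(w^j)/\Psi\).

**(Q3)** A given string \(u\) has \(J\) disjoint occurrences in \(x\) with probability at most \(\binom nJ(\Psi Q(u))^J\le(e\Psi nQ(u)/J)^J\).

**(Q4)** Let \(F\subset A^k\), cut \(x\) into \(\lfloor n/k\rfloor\) blocks of length \(k\), and put \(\mu=\lfloor n/k\rfloor Q(F)/\Psi\). The number of blocks in \(F\) stochastically dominates a binomial variable with mean \(\mu\). It is therefore at least \(\mu/2\), except with probability at most \(e^{-\mu/8}\).

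The theorem of Fine and Wilf [8] is also needed: a string with periods \(p,p'\) and length at least \(p+p'\) has period \(\gcd(p,p')\). A nonempty string is *primitive* if it is not a power of a shorter string. Such a string differs from all of its nontrivial cyclic shifts.

Let \(w\) be primitive, with first symbol \(w_1\), and let \(h\ge2l(w)\). A nonempty set \(S\) of leaves of a tree is a *\((w,h)\)-family* if every \(u\in S\) can be written as
\[
u=u'v,\qquad v\text{ a suffix of }\cdots www,\qquad l(v)\ge h,\qquad l(u')\le2h .
\]

In view of (3) and (4), the lower bounds in the three theorems follow from Lemma 3.4 below, and the upper bounds from Lemma 3.5. Lemmas 3.1–3.3 are preparatory. All five are stated first and then proved in turn.

**Lemma 3.1:** Let \(q_*>0\). For count vectors \(\nu\ne0\) and \(\nu'\), put \(\delta=\|\nu/|\nu|-q\|_\infty\) and \(\Delta=\|\nu-\nu'\|_1\). Then
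\[
G(\nu)\le2G(\nu')+2\delta\Delta/q_*, \tag{6}
\]
\[
G(\nu)\le4G(\nu')+2\Delta^2/(q_*^2|\nu|). \tag{7}
\]

**Lemma 3.2:** Let \(Q\) be stationary ergodic, with \(q_*>0\). For \(n\ge16\) and \(\xi\ge0\), with probability at least \(1-2e^{-\xi}L_1^{-2}\),
\[
G_{x_1^k}(T)\le C(|T|L_2+\xi) \tag{8}
\]
for all \(k\le n\) and all \(T\) growing from \(s\), where \(C\) does not depend on \(\xi\). In particular, eventually almost surely,
\[
G_x(T)\le C|T|L_2\quad\text{for all }T\text{ growing from }s. \tag{9}
\]

**Lemma 3.3:** Let \(Q\) be quasi-Bernoulli, fix \(\beta,C_1>0\), and put \(m=\lfloor\beta L_1^2/L_2\rfloor\). Eventually almost surely, the following holds for all \(y\in\mathcal Y_m\), all \(T\) growing from \(s\) with \(t(T)\le C_1m\), and all \((w,h)\)-families \(S\subset T\) with \(N_x(S)\le L_1^{10}\). The numbers \(M_x(S)\) and \(M_y(S)\) of affected visits to \(S\) in \(x\) and in \(y\) satisfy
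\[
M_x(S)\le Cm\log\bigl(L_2+N_x(S)/m\bigr), \tag{10}
\]
\[
M_y(S)\le\frac{m\log d(S)}{\rho(w)}+Cm\log\bigl(L_2+N_x(S)/m\bigr). \tag{11}
\]
Moreover, at most \(6m\) of the affected visits to \(S\) in \(y\) have an outcome other than \(w_1\).

**Lemma 3.4:** In each of the following cases, (4) holds for all \(y\in\mathcal Y_m\), eventually almost surely.

a) \(q_*>0\) and \(m=\lfloor cL_1\rfloor\), with \(c\) small enough.

b) \(Q\) is quasi-Bernoulli and \(m=\lfloor\beta L_1^2/L_2\rfloor\), with \(0<\beta<\kappa(s)\).

c) The assumptions of Theorem 2.9 hold, only trees with \(d(T)\le D(n)\) are considered, and \(m=\lfloor n^{(1-\alpha\gamma)/2-\varepsilon}\rfloor\), with any sufficiently small \(\varepsilon>0\).

**Lemma 3.5:** In each of the following cases, eventually almost surely, some \(y\in\mathcal Y_m\) satisfies (3) with \(s'=s\). Here \(C\) is a sufficiently large constant.

a) \(q_*=0\) and \(m=C\).

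b) \(q_*>0\), some string has probability zero, and \(m=CL_1\).

c) \(q_*>0\) and \(m=CL_1^2\).

d) \(Q\) is quasi-Bernoulli and \(m=\lfloor\beta L_1^2/L_2\rfloor\), with \(\beta>\kappa(s)\).

e) The assumptions of Theorem 2.9 hold and \(m=\lceil n^{(1-\alpha\gamma)/2+\varepsilon}\rceil\), with any sufficiently small \(\varepsilon>0\). In this case \(v\) can be chosen with \(l(v)\le D(n)\).

**Proof of Lemma 3.1:** The empirical distribution is averaged with the true one, a standard device used also in [16]. Let \(P=\nu/|\nu|\) and
\[
g(a)=\log\frac{P(a)+q(a)}{2q(a)} .
\]
Concavity of the logarithm gives \(\log(P(a)/q(a))\le2g(a)\). Since \(|\log(1+z)|\le2|z|\) for \(z\ge-1/2\), also \(|g(a)|\le\delta/q_*\). Hence
\[
G(\nu)\le2\sum_a\nu_ag(a)\le2\sum_a\nu'_ag(a)+2\delta\Delta/q_*\le 2G(\nu')+2\delta\Delta/q_* .
\]
This is (6). By Pinsker's inequality,
\[
\frac{2\delta\Delta}{q_*}\le|\nu|\delta^2+\frac{\Delta^2}{q_*^2|\nu|}\le\frac{G(\nu)}2+\frac{\Delta^2}{q_*^2|\nu|},
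\]
and (7) follows. ∎

For \(\nu=0\), inequality (6) holds trivially with the convention \(\delta=0\).

**Proof of Lemma 3.2:** Exponential martingales on a geometric grid, as in [2] and [12], are combined with a union bound over trees, as in [11].

For the sample \(x_1^k\), let \(N_k(u)\) and \(N_k(u,a)\) be the counts, and put \(Z_k(u,a)=N_k(u,a)-q(a)N_k(u)\). Since divergence is at most the chi-square distance,
\[
G_{x_1^k}(T)\le\frac1{q_*}\sum_a\ \sum_{u\in T:\,N_k(u)>0}\frac{Z_k(u,a)^2}{N_k(u)} . \tag{12}
\]

Fix \(T\), \(a\), and numbers \(\theta_u\in\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2n\rceil\}\), \(u\in T\). The past \(x_1^{i-1}\) determines which leaf, if any, is visited at \(i\). If a leaf is visited, the conditional law of the outcome is \(q\). By Hoeffding's lemma, the exponential of
\[
W_k=\sum_{u\in T}\bigl(\theta_uZ_k(u,a)-\theta_u^2N_k(u)/8\bigr)
\]
is a supermartingale starting from 1. Thus \(\operatorname{Prob}\{\max_{k\le n}W_k>z\}\le e^{-z}\).

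A tree with \(j\) leaves has fewer than \(2j\) nodes. It is determined by marking the nodes as internal or not in depth-first order, so there are at most \(4^j\) such trees. The number of triples \((T,a,\theta)\) with \(|T|=j\) is therefore at most \(L_1^{C'j}\), for a constant \(C'\). Outside an event of probability at most \(e^{-\xi}\sum_{j\ge1}L_1^{-2j}\le2e^{-\xi}L_1^{-2}\), all triples satisfy
\[
\max_{k\le n}W_k\le(C'+2)|T|L_2+\xi .
\]

Given \(k\), \(T\), and \(a\), choose \(\theta_u\) as follows, writing \(Z=Z_k(u,a)\) and \(N=N_k(u)\). If \(|Z|\ge1\), let \(\theta_u\) have the sign of \(Z\), with \(|Z|/(2N)\le|\theta_u|\le|Z|/N\). The corresponding term of \(W_k\) is then at least \(3Z^2/(8N)\). Otherwise let \(\theta_u=0\); the corresponding term of the inner sum in (12) is at most 1. This proves (8).

Taking \(\xi=0\) and applying the Borel–Cantelli lemma along \(n=2^j\) gives (9). ∎

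**Proof of Lemma 3.3:** Write \(p=l(w)\), \(\rho=\rho(w)\), and \(d=d(S)\). For large \(n\), \(d<L_1^2\).

*Step 1: Runs.* Let \(z\) be either \(x\) or \(y\). The *run* of a visit \(i\) to \(S\) in \(z\) is the largest interval containing \([i-h,i-1]\) on which \(z\) has period \(p\).

If two intervals of period \(p\) share at least \(p\) positions, their union has period \(p\). Hence runs are well defined, and distinct runs share fewer than \(p\le h/2\) positions. Each run has at least \(h\) positions. It follows that the left endpoints of distinct runs are more than \(h/2\) apart, and that no position lies in three runs.

The window of a visit with run \(R\) lies in \([\min R-2h,\max R+1]\). If this window contains a position \(j\), then \(R\) either contains \(j-1\) or starts in \([j,j+2h]\). There are at most \(2+4=6\) such runs. So the affected visits belong to \(f\le6m\) runs.

Since \(w\) is primitive, visits with the same run differ by multiples of \(p\). All but the last of them have outcome \(w_1\), which proves the final assertion of the lemma.

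Suppose the \(j\)th of the \(f\) runs has \(r_j+1\) affected visits, the first at \(i_j\). Then
\[
z\text{ reads }w^{r_j}\text{ starting at }i_j,\qquad i_j+r_jp\le i_{j+1}\quad(j<f). \tag{13}
\]
The inequality holds because consecutive runs share fewer than \(p\) positions, while \(i_{j+1}\) is at least \(h\) positions beyond the start of its run. The number of affected visits is at most \(6m+\sum_jr_j\).

*Step 2: A union bound.* Fix \(S\), \(w\), and an integer \(N\in[6m,n]\). A *list* is a sequence \(\sigma=((k_1,r_1),\ldots,(k_f,r_f))\) of pairs of integers with
\[
f\le6m,\qquad 1\le k_1<\dots<k_f\le N,\qquad r_j\ge0,\qquad r(\sigma):=\sum_jr_j\le N .
\]
The number of lists is at most
\[
\sum_{f\le6m}\binom Nf\binom{N+f}f\le(CN/m)^{12m}.
\]

Say that \(z\in A^n\) *fits* \(\sigma\) if its \(k_j\)th visit \(i_j\) to \(S\) exists for each \(j\), and (13) holds. The event \(\{i_j=i\}\) is determined by \(z_1^{i-1}\), and (13) requires the earlier stretches to end before \(i_j\). Conditioning successively at \(i_1,\ldots,i_f\), and using (1) and (Q2), gives
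\[
Q\{z:z\text{ fits }\sigma\}\le\Psi^{12m}e^{-\rho r(\sigma)} . \tag{14}
\]

For \(z\) fitting \(\sigma\), let
\[
U(z,\sigma)=[1,n]\cap\bigcup_j[i_j-d,\ i_j+r_jp-1].
\]
This set has at most \(6md+Np\le2Nd\) elements. Say that \(x\) is *near* \(\sigma\) if it differs from some \(z\) fitting \(\sigma\) in at most \(m\) positions, all in \(U(z,\sigma)\). By (Q1), the sequences obtained in this way from one \(z\) have total probability at most
\[
Q(z)\sum_{j\le m}\binom{2Nd}jC^j\le Q(z)\,(CNd/m)^m .
\]
Summing over \(z\) and using (14) yields
\[
Q\{x:x\text{ is near }\sigma\}\le d^{\,m}(CN/m)^me^{-\rho r(\sigma)} . \tag{15}
\]

There are at most \(e^{Cm}\) choices of \((T,S,w,N)\). Indeed, \(|T|\le Cm\), the string \(w\) is determined by \(S\) and its own length, and \(n\le e^m\). By (14) and (15), there is a constant \(C_2\) such that, with probability at least \(1-e^{-m}\), for all these choices and all lists,
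\[
\begin{aligned}
x\text{ fits }\sigma\ &\Longrightarrow\ \rho\,r(\sigma)\le C_2m\log(N/m),\\
x\text{ is near }\sigma\ &\Longrightarrow\ \rho\,r(\sigma)\le m\log d+C_2m\log(N/m).
\end{aligned} \tag{16}
\]
As \(e^{-m}\) is summable in \(n\), (16) holds eventually almost surely.

*Step 3: Application to \(y\).* Take for \(N\) the larger of \(6m\) and \(\max_{z\in\mathcal Y_m}N_z(S)\). Given \(y\in\mathcal Y_m\), let \(i_j,r_j\) be provided by Step 1 for \(y\). Let \(z\) agree with \(y\) on the intervals \([i_j-d,i_j+r_jp-1]\), and with \(x\) elsewhere.

Then \(z\in\mathcal Y_m\), each \(i_j\) is a visit to \(S\) in \(z\) of some rank \(k_j\le N\), and (13) holds for \(z\). Also \(\sum_jr_j\le N_y(S)\le N\). So \(x\) is near a list with \(r(\sigma)\ge M_y(S)-6m\). Step 1 applied to \(x\) shows directly that \(x\) fits a list with \(r(\sigma)\ge M_x(S)-6m\). Since \(\rho\ge c\), (16) gives
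\[
M_x(S)\le Cm\log(N/m),\qquad M_y(S)\le\frac{m\log d}{\rho}+Cm\log(N/m). \tag{17}
\]

It remains to bound \(N\). Unaffected visits are visits in \(x\), so
\[
N\le6m+N_x(S)+\max_{y\in\mathcal Y_m}M_y(S).
\]
The trivial bound \(M_y(S)\le m(d+1)\) gives \(\log N\le CL_2\). Then (17) improves the trivial bound to \(M_y(S)\le CmL_2\) for all \(y\in\mathcal Y_m\). Hence \(N/m\le C(L_2+N_x(S)/m)\), and (17) yields (10) and (11). ∎

**Proof of Lemma 3.4:** Write \(t=t(T)\ge1\), so that \(|T|\le|A|t\).

a) By (5), (6), (9), and \(d(T)\le l(s)+t\), one has \(G_y(T)\le Ct(L_2+m)\), with \(C\) independent of \(m\). This implies (4) if \(c\) is small enough.

b) *Step 1: Large trees.* Apply Lemma 3.2 with \(\xi=2mL_1\). The sequences violating (8) have total probability at most \(n^{-2m}\). By (Q1), the sequences within distance \(m\) of them have total probability at most \((Cn)^mn^{-2m}\), which is summable. Thus, eventually almost surely,
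\[
G_y(T)\le C(tL_2+mL_1)\quad\text{for all }y\in\mathcal Y_m\text{ and all }T.
\]
This gives the inequality in (4) when \(t>C_1m\), for a large constant \(C_1\). From now on let \(t\le C_1m\). For large \(n\), then, \(|T|\le L_1^2\), \(d(T)\le L_1^2\), and \(\sum_u\Delta_u\le L_1^4\).

*Step 2: Frequent leaves.* Call a leaf *rare* if \(N_x(u)\le L_1^8\), and *frequent* otherwise. A frequent leaf has \(N_y(u)\ge L_1^8/2\). By (7), the frequent leaves contribute at most \(4G_x(T)+C\) to \(G_y(T)\).

By (Q1), a string with \(Q(u)\ge L_1^{10}/n\) has length at most \(CL_1\), so there are at most \(n^C\) such strings. For each of them, apply (Q4) to the blocks of length \(l(u)+1\) that begin with \(u\). Here \(\mu\ge cL_1^9\), so eventually almost surely none of these strings is rare. Hence every rare leaf satisfies
\[
\log(1/Q(u))\ge L_1-10L_2,\qquad l(u)\ge cL_1 . \tag{18}
\]

*Step 3: Classes of rare leaves.* Let \(h=\lfloor L_1/L_2^{1/4}\rfloor\). The *trunk* of a rare leaf \(u\) is its suffix \(v\) of length \((\lfloor l(u)/h\rfloor-1)h\). Thus \(l(v)\ge h\ge l(s)\) and \(h\le l(u)-l(v)<2h\).

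The \(h\) suffixes of \(u\) with lengths in \([l(v),l(v)+h)\) are internal nodes of \(T\), and each of them determines \(v\). There are therefore at most \(t/h\) distinct trunks.

For a trunk \(v\), let \(p=\operatorname{per}(v)\), and let \(w\) be the suffix of \(v\) of length \(p\). Then \(w\) is primitive and \(v\) is a suffix of \(\cdots www\). Partition the rare leaves into at most \(t/h\) classes of the following types.

- Type I: the leaves with a given trunk \(v\) for which \(p>l(v)/2\).
- Type II: the leaves with a given trunk \(v\) for which \(L_2^{1/2}<p\le l(v)/2\). This is a \((w,l(v))\)-family.
- Type III: all leaves whose trunks yield a given \(w\) with \(p\le L_2^{1/2}\). This is a \((w,h)\)-family.

*Step 4: The contribution of one class \(S\).* Suppose \(S\) is of type I. Visits to \(S\) are more than \(l(v)/2\) apart, and their windows have at most \(3l(v)\) positions. Each position then lies in at most six windows, so \(\sum_{u\in S}\Delta_u\le12m\). By (6),
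\[
G_y(S)\le2G_x(S)+Cm . \tag{19}
\]

Suppose \(S\) is of type II or III. Since \(N_x(S)\le L_1^{10}\), Lemma 3.3 gives \(\sum_{u\in S}\Delta_u\le CmL_2\). Let
\[
S'=\{u\in S:\ N_y(u)>0,\ \|\hat Q_y(\cdot|u)-q\|_\infty>L_2^{-1/2}\}.
\]
By (6),
\[
G_y(S\setminus S')\le2G_x(S\setminus S')+CmL_2^{1/2}. \tag{20}
\]
By (6) and (9), \(G_y(S')\le CmL_2\). Pinsker's inequality then gives \(N_y(S')\le CmL_2^2\), and hence \(N_x(S')\le CmL_2^2\). If \(S'\) is nonempty, a second application of Lemma 3.3, now to \(S'\), yields the sharper bounds
\[
M_x(S')\le Cm\log L_2,\qquad M_y(S')\le\frac{m\log d(S)}{\rho(w)}+Cm\log L_2 .
\]

For \(u\in S'\), write \(N_y(u,\cdot)=\nu_u^0+\nu_u^+\), where the two vectors count the unaffected and the affected visits. The vector \(\nu_u^0\) is obtained from \(N_x(u,\cdot)\) by deleting the affected visits in \(x\). So (6) gives
\[
\sum_{u\in S'}G(\nu_u^0)\le2G_x(S')+CM_x(S').
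\]
Next, \(G(\nu)\le\sum_a\nu_a\log(1/q(a))\) for every \(\nu\). By the last assertion of Lemma 3.3,
\[
\sum_{u\in S'}G(\nu_u^+)\le M_y(S')\log(1/q(w_1))+Cm .
\]
These bounds, the subadditivity of \(G\), and (20) imply
\[
G_y(S)\le2G_x(S)+\Lambda(S)+CmL_2^{1/2},\qquad \Lambda(S)=\frac{m\log d(S)}{\rho(w)}\log\frac1{q(w_1)} . \tag{21}
\]
For type II, (Q2) gives \(\rho(w)\ge cL_2^{1/2}\), so \(\Lambda(S)\le CmL_2^{1/2}\).

*Step 5: Classes of type III.* Let \(\kappa_0\) be the minimum in (2), so that \(\kappa(s)=\frac12(|A|-1)^2\kappa_0\). Since \(s\) is a suffix of \(\cdots www\), the string \(sw_1\) has period \(p\). Hence
\[
\log(1/q(w_1))\le p/\kappa_0 . \tag{22}
\]

Put \(\ell_0=pL_1/\rho(w)\), which lies in \([cL_1,CL_1]\). By (1), (Q1), and (Q2), each \(u\in S\) satisfies
\[
\log(1/Q(u))\le\rho(w)d(S)/p+Ch .
\]
Together with (18), this gives \(d(S)\ge(1-o(1))\ell_0\). As \((\log z)/z\) decreases for \(z\ge e\),
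\[
\frac{\log d(S)}{d(S)}\le(1+o(1))\frac{L_2}{\ell_0}.
\]
Using (22), it follows that
\[
\Lambda(S)\le\frac{m\ell_0\log d(S)}{\kappa_0L_1}\le(1+o(1))\frac\beta{\kappa_0}L_1\,d(S). \tag{23}
\]

Choose a longest leaf in each class of type III. Its proper suffixes of length at least \(h\) are internal nodes, and there are \(d(S)-h=(1-o(1))d(S)\) of them. Since \(h\ge2L_2^{1/2}\), the theorem of Fine and Wilf shows that the last \(h\) symbols of such a node determine the primitive string \(w\). Different classes therefore give disjoint sets of nodes, and the sum of \(d(S)\) over the classes of type III is at most \((1+o(1))t\).

Now add the contribution of the frequent leaves to (19) and (21), summed over the classes. By (23) and (9),
\[
G_y(T)\le CtL_2+C\frac th\,mL_2^{1/2}+(1+o(1))\frac\beta{\kappa_0}\,tL_1=\Bigl(\frac\beta{\kappa_0}+o(1)\Bigr)tL_1,
\]
because \(mL_2^{1/2}/h=O(L_1L_2^{-1/4})\). Since \(\beta/\kappa_0<\frac12(|A|-1)^2\), this proves (4).

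c) Every string with \(l(u)\le D(n)\) has \(Q(u)\ge n^{-\alpha\gamma-o(1)}\), and there are at most \(n^C\) of them. By (Q4), eventually almost surely, they all have \(N_x(u)\ge2n^{1-\alpha\gamma-\varepsilon}\). By (5), the leaves of \(T\) then have \(N_y(u)\ge n^{1-\alpha\gamma-\varepsilon}\). Now (5), (7), and (9) give
\[
G_y(T)\le CtL_2+\frac{Cm^2(D(n)+1)^2}{n^{1-\alpha\gamma-\varepsilon}}=CtL_2+o(1),
\]
which implies (4). ∎

**Proof of Lemma 3.5:** In all cases \(m=o(n)\), so \(N_y(s)\ge cn\) and \(\hat Q_y(\cdot|s)\to q\), uniformly in \(y\in\mathcal Y_m\).

For a nonempty string \(v=v_1^k\) with least period \(p\), let \(a(v)=v_{k+1-p}\) be the symbol that continues the period. Call a visit to \(v\) *irregular* if its outcome is not \(a(v)\).

Suppose that \(i\) and \(i+j\) are visits to \(v\), with \(1\le j\le k/2\). Then \(j\) is a period of \(v\), and \(p\) divides \(j\) by the theorem of Fine and Wilf. The outcome at \(i\) is therefore \(v_{k+1-j}=a(v)\). So in any sequence, irregular visits to \(v\) are at least \((k+1)/2\) apart. In particular,
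\[
\text{each position lies in the windows of at most two irregular visits to }v. \tag{24}
\]

a) Let \(q(a)=0\) and \(v=sas\). Fix an integer \(j>\frac12(|A|-1)^2l(v)\), and overwrite the beginning of \(x\) by \((sa)^{j+1}\). Almost surely \(sa\) never occurs in \(x\), so \(N_y(s,a)\) and \(N_y(v)\) are bounded, while \(N_y(v,a)\ge j\). Since \(\hat Q_y(a|s)=O(1/n)\), the left side of (3) is at least \(jL_1-O(1)\). This exceeds \(\lambda l(v)\) for large \(n\).

b) Let \(Q(u)=0\) and \(v=us\). Almost surely \(v\) never occurs in \(x\). Overwrite the first \(J=\lceil C'L_1\rceil\) symbols of \(x\) by \(v\), continued with its least period. This creates at least \(J/l(v)-2\) visits with outcome \(a(v)\), and at most \(l(v)\) irregular visits. As \(q(a(v))\le1-q_*\), Pinsker's inequality shows that the left side of (3) is eventually at least \(q_*^2J/l(v)\). This suffices if \(C'\) is large.

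c) Let \(J=\lceil C'L_1^2\rceil\). Let \(I(u)\) be the largest number of visits \(i\) to \(u\) in \(x\) whose extended windows \([i-l(u)-1,i]\) are disjoint and contained in \([1,n]\). Eventually almost surely \(I(s)\ge J\). On the other hand, some string of length \(l(s)+\lfloor\log_2n\rfloor+1\) with suffix \(s\) is never visited. Among its suffixes there are \(u\succeq s\) and \(v=bu\), \(b\in A\), with
\[
I(u)\ge J>I(v).
\]

Discard the first irregular visit to \(v\) in \(x\), and keep every third of the others. The visits kept have disjoint extended windows in \([1,n]\). So \(x\) has at most \(3I(v)+1\le3J\) irregular visits to \(v\).

Write \(b\) at the first position of each of \(J\) disjoint extended windows of \(u\). The resulting sequence \(x'\) has \(J\) visits to \(v\) with disjoint windows. By (24), it has at most \(5J\) irregular visits to \(v\).

Next, repeatedly replace the outcome of the leftmost irregular visit to \(v\) by \(a(v)\). Stop when no irregular visit is left or when \(HJ\) replacements have been made, where \(H=\lceil14/q_*\rceil\). Call the result \(y\). The replaced positions increase strictly, so each of them remains a visit with outcome \(a(v)\). There are two cases.

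- No irregular visit is left. Each of the \(J\) disjoint windows is either unchanged or contains a replaced position, so it contains a visit. Hence \(N_y(v)\ge J\), and all outcomes are \(a(v)\).
- There were \(HJ\) replacements. Then \(N_y(v,a(v))\ge HJ\). Each irregular visit of \(y\) lies to the right of the last replacement. It either has that position in its window or is an irregular visit of \(x'\). So there are at most \(5J+2\) irregular visits.

In both cases \(N_y(v)\ge J\) and \(\hat Q_y(a(v)|v)\ge1-q_*/2\). The left side of (3) is thus eventually at least \(q_*^2J/4\). This exceeds \(\lambda l(v)=O(L_1^2)\) if \(C'\) is large. At most \((H+1)J\) symbols were changed.

d) Let \(a\) attain the minimum in (2), and put \(p=\operatorname{per}(sa)\). Extend \(sa\) to the left with period \(p\), and let \(w\) consist of the \(p\) symbols preceding the final \(a\). Then \(w\) is primitive, \(w_1=a\), and \(s\) is a suffix of \(\cdots www\). Write \(\rho=\rho(w)\), choose \(\varepsilon>0\) with \((1-\varepsilon)\beta>\kappa(s)\), and put
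\[
k=\Bigl\lceil\frac{\log(n/m)}\rho\Bigr\rceil,\qquad r=\Bigl\lfloor\frac{(1-\varepsilon)L_2}\rho\Bigr\rfloor,\qquad v=w^k,\qquad \ell=(k+r)p .
\]

For large \(n\), \(v\succ s\), \(\operatorname{per}(v)=p\), and \(a(v)=a\). Since \(nQ(v)\le\Psi m\), (Q3) shows that \(v\) has at most \(Cm\) disjoint occurrences in \(x\), eventually almost surely. Taking every second irregular visit gives disjoint occurrences, so \(x\) has \(O(m)\) irregular visits to \(v\). By (24), so does every \(y\in\mathcal Y_m\).

Fix \(b\ne a\). A *pattern* is a string obtained from \(w^{k+r}b\) by changing exactly one of its first \(\lfloor\ell/2\rfloor\) symbols. By (Q1) and (Q2), the patterns have total probability at least \(c\ell(m/n)e^{-\rho r}\).

Two patterns cannot start at distinct positions less than \(\ell/4\) apart. Indeed, the last symbol of the earlier pattern differs from the symbol \(p\) places before it, while both would lie in the unchanged periodic part of the later pattern.

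Let \(F\) be the set of blocks of length \(2\ell\) in which a pattern starts at one of the first \(\lfloor\ell/4\rfloor\) positions. The possible starting positions give disjoint events, so
\[
Q(F)\ge c\ell^2(m/n)e^{-\rho r}.
\]
The mean in (Q4) is therefore at least \(c\ell me^{-\rho r}\ge cmL_1^\varepsilon\). Eventually almost surely, at least \(m\) of the blocks of \(x\) belong to \(F\).

Repair the changed symbol in \(m\) of these blocks. The resulting \(y\in\mathcal Y_m\) contains \(m\) disjoint copies of \(w^{k+r}\), so \(N_y(v,a)\ge mr\). As \(r\to\infty\), it follows that \(\hat Q_y(a|v)\to1\). The left side of (3) is at least
\[
(1-o(1))\,mr\log\frac1{q(a)}=(1-\varepsilon-o(1))\,\frac{\beta L_1^2}\rho\log\frac1{q(a)} .
\]
The right side is
\[
\lambda kp=(1+o(1))\,\frac{\kappa(s)L_1^2}\rho\log\frac1{q(a)} .
\]
Hence (3) holds.

e) The string \(v\succ s\), with \(l(v)\le D(n)\), will be chosen below. Put \(a=a(v)\) and \(\Phi(y)=N_y(v,a)-q(a)N_y(v)\).

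Form \(y'\) by overwriting the first \(m\) symbols of \(x\) by \(v\), continued with its least period. Form \(y''\) by overwriting them by a single repeated symbol that differs from the last symbol of \(v\). Then
\[
\Phi(y')-\Phi(y'')\ge q_*\bigl(m/l(v)-2\bigr)-2l(v).
\]
So one of the two sequences, denoted by \(y\), has \(|\Phi(y)|\ge q_*m/(3l(v))\). By this and by (9) for the tree \(\{s\}\),
\[
|\hat Q_y(a|v)-q(a)|\ge\frac{q_*m}{3l(v)N_y(v)},\qquad |\hat Q_y(a|s)-q(a)|\le C\Bigl(\sqrt{L_2/n}+\frac mn\Bigr), \tag{25}
\]
where \(C\) does not depend on \(v\).

If \(\alpha>0\), use (1) to choose \(v\succ s\) of length \(D(n)\) with \(Q(v)=n^{-\alpha\gamma+o(1)}\). The number of visits to \(v\) in \(x\) is at most \(l(v)\) times the largest number of its disjoint occurrences. Overwriting adds at most \(m+l(v)\) visits. So (Q3) gives \(N_y(v)\le n^{1-\alpha\gamma+\varepsilon}\), eventually almost surely. For \(\varepsilon<\alpha\gamma\), the first bound in (25) is then at least twice the second.

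If \(\alpha=0\), use (Q1) to choose a fixed \(v\succ s\) with \(l(v)Q(v)\) sufficiently small. Since \(N_y(v)/n\to Q(v)\), the first bound in (25) is again at least twice the second.

In both cases \(N_y(v)\le n^{1-\alpha\gamma+\varepsilon}\). By Pinsker's inequality, the left side of (3) is at least
\[
\frac{\Phi(y)^2}{2N_y(v)}\ge\frac{c\,n^\varepsilon}{l(v)^2},
\]
which eventually exceeds \(\lambda l(v)\). ∎

## IV. DISCUSSION

The unrestricted BIC estimator was shown to lose any given context of any stationary ergodic process after \(O(\log^2n)\) suitably placed substitutions, eventually almost surely. For quasi-Bernoulli processes the exact first-order asymptotics were obtained. For the same processes, a diverging depth bound \(o(\log n)\), of the kind used in [4], raises the number to \(n^{1/2+o(1)}\). The reason for the difference is that a single branch reaching rare strings costs a penalty of order only \(\log^2n\), and a few changes suffice to control the outcomes that follow a rare string. Theorem 2.9 quantifies the tradeoff between the permitted depth and the resistance to such changes.

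The changes considered here are chosen with knowledge of the sample, so the upper bounds make no statement about independent noise. The lower bounds hold for every mechanism that changes no more than the stated number of symbols. The error terms in the proof of Theorem 2.4 decay very slowly, and its constant should not be read as a finite-sample approximation.

Several questions remain open. It is not known whether some stationary ergodic process attains the order \(\log^2n\) in Theorem 2.7. The level \(K\) was kept fixed, and the corresponding problem for the growing recovery levels of [15] would require estimates that are uniform in the context. Finally, the trees were complete, as in [11] and [15], so that every node on a long branch is penalized. The lower bounds for the unrestricted estimator depend on this, and they do not cover the incomplete trees of [4].
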